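# Approximating Weighted Completion Time and All Load Norms Together on Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic rounding algorithm for unrelated parallel machines that controls the weighted completion time and the machine loads at once. Suppose that some schedule meets a given collection of targets. For every fixed $\epsilon>0$, we find in polynomial time a schedule that is within a factor $2$ of the target for weighted completion time, within $2^{1-1/q}+\epsilon$ for each $L_q$ norm of the loads with integer $q\ge1$, and within $2+\epsilon$ for each monotone symmetric norm of the loads. The previous factor, due to Kumar, Marathe, Parthasarathy and Srinivasan, was $3.2$, and covered weighted completion time and integer $L_q$ norms. For weighted completion time and makespan alone we obtain the pair $(2,2)$. Kumar et al. state the pair $(3/2,2)$. We show that the lemma behind all their completion-time bounds is false, and that their algorithm can violate this guarantee. We do not recover the pair $(3/2,2)$ itself.

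## 1 Introduction

An instance of scheduling on unrelated parallel machines has a set $M$ of $m$ machines and a set $J$ of $n$ jobs. If job $j$ is placed on machine $i$, it takes time $p_{ij}$ and has weight $w_{ij}$, both positive integers. Some placements may be forbidden. The usual model has $w_{ij}=w_j$, but we do not need this. A schedule can be judged by its total weighted completion time, or by a norm of its vector of machine loads; the $L_\infty$ norm is the makespan. We seek one schedule that does well by all of these measures.

Each measure is well studied in isolation. For weighted completion time, Skutella's factor $3/2$ [14] was first beaten by Bansal, Srinivasan and Svensson [2]. With machine-independent weights, Li [11] reached $1.36+\epsilon$, and Tong and Xu [16] reached $1.3168+\epsilon$. For makespan, the best factor is still the $2$ of Lenstra, Shmoys and Tardos [10]. Smaller factors are known for a single $L_q$ norm [8, 12, 6]. For general monotone symmetric norms, Chakrabarty and Swamy [3] gave $4+\epsilon$, and Ibrahimpur and Swamy [5] gave $2+\epsilon$.

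Much less is known when weighted completion time is combined with the loads. Splicing two schedules, as in Stein and Wein [15], turns a $\lambda$-approximation for weighted completion time into the pair $(\lambda(1+2/\rho),\,2+\rho)$ for (weighted completion time, makespan). This is useful for large $\rho$, but its first entry is unbounded as the second approaches $2$. The closest work to ours is that of Kumar et al. [8]. Our results compare with theirs as follows.

**(i) Weighted completion time with many norms.** Theorem 5.1 of [8] states a factor $3.2$ for weighted completion time together with any set of integer $L_q$ norms, and $2.56$ for the norms alone. For each fixed $\epsilon>0$, our main result, Theorem 4.3, gives the following factors in a single schedule.

| Criterion | Stated in [8] | This paper |
|---|---|---|
| Weighted completion time | $3.2$ | $2$ |
| $L_q$ norm, integer $q\ge1$ | $3.2$ | $2^{1-1/q}+\epsilon$ |
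| Any monotone symmetric norm | not covered | $2+\epsilon$ |

A common factor below $2$ would improve the approximability of makespan. We claim no improvement for any one criterion on its own.

**(ii) Approaching $3/2$.** For each fixed integer $h\ge2$, the same theorem gives $\frac32+\frac1{2(h-1)}$ for weighted completion time, together with $h+1+\epsilon$ for all monotone symmetric norms. For example, at completion-time factor $7/4$ our norm factor is $4+\epsilon$, while the one stated in [8] exceeds $29$.

**(iii) Weighted completion time with makespan.** Theorem 3.1 gives the pair $(2,2)$, with no $\epsilon$. This falls short of the pair $(3/2,2)$ stated in Theorem 3.2 of [8]. However, that theorem and parts 2–4 of their Theorem 5.1 rest on their Lemma 3.1, which we refute in Section 3.2. To our knowledge, ours is the first valid constant bound on weighted completion time at makespan factor $2$. None of our proofs uses a result of [8].

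**Our approach in brief.** As in [8], we move a fractional assignment along directions that preserve the loads of "protected" machines. Preserving a machine's total load does not control its completion times, because heavily weighted jobs may arrive together while a lightly weighted job leaves. We therefore preserve the load separately on groups of two or three jobs that are consecutive in Smith's order. A variant of Skutella's quadratic objective is then concave along every permitted direction. The main step is to show that the permitted directions form a large space, which leaves room to preserve the linear functions that govern the norms.

Several ingredients come from earlier work. The use of prefixes of Smith's order follows [2], and Li [11] also preserves the volume of groups of jobs. Dropping constraints by counting is iterative relaxation [9]. Lemma 2.2 is a deterministic counterpart of Bansal's sub-isotropic rounding [1]. Guessing the sorted load vector and imposing linear budgets follows [3, 5]. Changing the $L_q$ potential when a machine loses its protection is an idea of [8].

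Section 2 presents the algorithm, and Sections 3 and 4 apply it. One calculation is deferred to the Appendix.

## 2 The Main Rounding Algorithm

A *fractional assignment* is a vector $x\ge0$ with $\sum_i x_{ij}=1$ for each $j$, vanishing on forbidden pairs. Its load on machine $i$ is $\ell_i(x)=\sum_j p_{ij}x_{ij}$. We identify a schedule with an integral assignment $X$, each machine running its jobs in *Smith's order*, that is, by non-increasing $s_{ij}=w_{ij}/p_{ij}$. This order is optimal [13]. Let $W(X)$ be the weighted completion time.

For $y\in\mathbb R^{M\times J}$, put $P(y)=\sum_{i,j}w_{ij}p_{ij}y_{ij}$ and

$$A(y)=\sum_i\int_0^\infty\Big(\sum_{j:\,s_{ij}\ge\theta}p_{ij}y_{ij}\Big)^2d\theta,\qquad D(y)=\sum_i\int_0^\infty\sum_{j:\,s_{ij}\ge\theta}(p_{ij}y_{ij})^2\,d\theta. \tag{1}$$

The quadratic form $A$ is positive semidefinite, and $D(y)=\sum_{i,j}w_{ij}p_{ij}y_{ij}^2$ is positive definite. If $k$ precedes $j$ on machine $i$, the coefficient of $y_{ij}y_{ik}$ in $A$ is $2w_{ij}p_{ik}$. Hence every schedule satisfies

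$$W(X)=\tfrac12\big(A(X)+P(X)\big),\qquad D(X)=P(X)\le W(X).$$

The algorithm has two parameters, an integer $h\ge1$ and a rational $\delta\in[0,1]$. Set

$$\kappa=\begin{cases}2&\text{if }h=1,\\ h/(h-1)&\text{if }h\ge2,\end{cases}\qquad c=140h^2,$$

and define

$$F(x)=\tfrac12A(x)+\tfrac{1+\kappa}2P(x),\qquad \Psi(x)=F(x)-\tfrac\kappa2D(x).$$

Then $F$ is convex and $\Psi\le F$. For every schedule,

$$\Psi(X)=W(X),\qquad F(X)=W(X)+\tfrac\kappa2P(X)\le\big(1+\tfrac\kappa2\big)W(X). \tag{2}$$

### 2.1 The algorithm SafeRound

An edge $(i,j)$ is *floating* if $0<x_{ij}<1$. Let $N$ be the current number of floating edges, and let $U_i$ be the sum of $1-x_{ij}$ over the floating edges at machine $i$.

A *direction* is a vector $r$ supported on the floating edges, with $\sum_i r_{ij}=0$ for each $j$. It is *safe* if $A(r)\le\kappa D(r)$. In that case $\tau\mapsto\Psi(x+\tau r)$ is concave.

The input is a fractional assignment and a possibly empty list of *budgets* $g_1,g_2,\dots$. Each budget is a sum $g_a=\sum_i g_{a,i}$, where $g_{a,i}$ is an affine function of the variables of machine $i$ that is nonnegative on the unit cube. All machines start out *protected*. We repeat the following steps.

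1. Permanently *release* every protected machine that has $U_i\le h+\delta$ and, if $h=1$, has at most two floating edges. Stop if $N=0$.
2. Call budget $a$ *active* if $a<\delta N/c$. Find a nonzero safe direction $r$ along which the loads of all protected machines and the values of all active budgets are constant.
3. Consider the segment of the line $x+\tau r$ that lies in the unit cube. Move to an endpoint with the smaller value of $\Psi$.

### 2.2 Existence of safe directions

Throughout this subsection, Step 1 has just been performed and $N>0$. Let $G$ be the bipartite graph formed by the floating edges, without isolated nodes. Each job in $G$ has degree at least two, and its floating edges have total value $1$.

**Lemma 2.1** *Let $h=1$. One can compute a linear space of dimension at least $\max\{1,\delta N/140\}$ whose members are safe directions that preserve the loads of the protected machines.*

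**Proof:** A protected machine has degree at least two. If its degree is exactly two, then $U_i>1+\delta$, so its floating edges have total value less than $1-\delta$. A released machine has degree at most two.

*A first system.* Each job contributes the equation $\sum_i r_{ij}=0$. At a protected machine of degree $d$, split the floating edges into $\lceil d/3\rceil$ groups of size two or three, consecutive in Smith's order. Each group contributes the equation $\sum p_{ij}r_{ij}=0$, summed over the group.

Every solution is safe. Indeed, a prefix of Smith's order consists of complete groups, which sum to zero, and at most two further floating edges. At a released machine, it has at most two floating edges altogether. Thus, for all $i$ and $\theta$,

$$\Big(\sum_{j:\,s_{ij}\ge\theta}p_{ij}r_{ij}\Big)^2\le2\sum_{j:\,s_{ij}\ge\theta}(p_{ij}r_{ij})^2, \tag{3}$$

and (1) gives $A(r)\le2D(r)$.

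Call a node *thin* if it is a job or a protected machine of degree two, *quartic* if it is a protected machine of degree four, and *rich* otherwise. Let $Q$ be the number of quartic nodes, and let $R$ be the total degree of the rich nodes.

The *excess* of a system is its number of variables minus its number of equations. Here it is the sum, over all nodes, of half the degree minus the number of equations at that node. Thin and quartic nodes contribute zero. A rich node of degree $d$ contributes at least $d/14$:

- a job contributes $d/2-1\ge d/6$;
- a released machine contributes $d/2$;
- a protected machine contributes $1/2$, $1/2$ and $1$ for $d=3,5,6$, and at least $(d-4)/6\ge d/14$ for $d\ge7$.

So the excess is at least $R/14$.

*Chains.* No component of $G$ consists only of thin nodes. Such a component would be a cycle with equally many jobs and machines, in which each job has total value $1$ and each machine has less. Hence $R+4Q>0$, and the edges split into $(R+4Q)/2$ *chains*. A chain is a path whose interior nodes are thin and whose two ends, possibly equal, are not.

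Suppose a chain has $b\ge1$ interior machines. The $b-1$ jobs between them are assigned entirely to these machines. Therefore $b-1<b(1-\delta)$, that is, $b\delta<1$. A chain has at most $2b+2$ edges, so $\delta$ times its length is at most $4$; this also holds when $b=0$. It follows that

$$\delta N\le2(R+4Q). \tag{4}$$

*Increasing the excess.* A *link* is a chain joining two distinct quartic nodes. Choose a maximal family of links with no common ends, and let $\mu$ be its size. A *knot* is a quartic node all of whose chains return to it. Let $\nu$ be the number of knots.

Consider a quartic node that is neither a knot nor an end of a chosen link. By maximality, it has a chain leading to a rich node or to an end of a chosen link. There are thus at most $R+6\mu$ such nodes. So $Q\le R+8\mu+\nu$, and

$$R+4Q\le70\,(R/14+\mu+\nu). \tag{5}$$

For each chosen link, fix $r=0$ on its edges. Delete these variables and the equations of its interior nodes; this lowers the excess by one. At each of its two ends, replace the two groups by one group consisting of the three remaining edges. The net gain in excess is one, and (3) still holds.

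At each knot, merge the two groups into one. This also gains one. To check (3) there, note that the equation at a thin node has two positive coefficients. Hence $r$ either vanishes on a chain or alternates in sign along it. A closed chain has even length, so its first and last edges have opposite signs or are both zero. Among the four numbers $p_{ij}r_{ij}$ at a knot, at most two are therefore positive and at most two are negative. The sum of any subset is then bounded in absolute value by the absolute sum of at most two of its members, which gives (3).

The final system has excess at least $R/14+\mu+\nu$. By (4) and (5), this is positive and at least $\delta N/140$. □

The number of active budgets is less than the dimension in Lemma 2.1. So Step 2 can be carried out when $h=1$.

**Lemma 2.2** *Step 2 can also be carried out when $h\ge2$.*

**Proof:** Let $V_0$ be the space of all directions. Its dimension $N_0$ is $N$ minus the number of jobs in $G$. Thus $N_0=\sum_iU_i$ and $N_0\ge N/2$.

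There are at most $N_0/(h+\delta)$ protected machines. The number of active budgets is at most

$$\frac{2\delta N_0}{c}\le\frac{N_0}{h}-\frac{N_0}{h+\delta}.$$

So the subspace $V\subseteq V_0$ that preserves these loads and budgets has dimension at least $N_0(1-1/h)=N_0/\kappa>0$.

Use $D$ as the inner product on $V_0$. This space has an orthonormal basis in which each vector is supported on the edges of one job. Such a vector has at most one nonzero entry per machine, so $A(r)=D(r)$ for it. Therefore $A$ has trace $N_0$ on $V_0$.

Since $A$ is positive semidefinite, its trace on $V$ is at most $N_0$. Hence any $D$-orthogonal basis of $V$ contains a vector with $A(r)/D(r)\le N_0/\dim V\le\kappa$. We find one by Gram–Schmidt orthogonalization. □

### 2.3 The guarantees

**Theorem 2.3** *Given a fractional assignment $x$, SafeRound returns in polynomial time a schedule $X$ with the following properties.*

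1. *$W(X)\le F(x)$.*
2. *$\ell_i(X)\le\ell_i(x)+(h+\delta)z_i$ for all $i$. Here $z_i$ is the largest $p_{ij}$ with $X_{ij}=1$ and $0<x_{ij}<1$, or zero if there is none.*
3. *If $\delta>0$, then for each budget $a$ there is a set $S_a$ of at most $ca/\delta$ machines such that $\sum_{i\notin S_a}g_{a,i}(X)\le g_a(x)$.*

**Proof:** Each iteration makes a floating variable integral, so there are at most $mn$ iterations. The direction can be taken to be an integer vector whose encoding length is polynomial in that of the instance and the budgets. A step multiplies the common denominator of the current point by one entry of this vector. Thus all numbers have polynomial length.

By concavity, $\Psi$ never increases. So $W(X)=\Psi(X)\le\Psi(x)\le F(x)$.

Let $x'$ be the current point when machine $i$ is released. Then $\ell_i(x')=\ell_i(x)$. Afterwards the load grows by at most $\sum(1-x'_{ij})p_{ij}X_{ij}$, summed over the edges at $i$ that float in $x'$. This is at most $(h+\delta)z_i$.

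Finally, consider the first time that Step 1 ends with $N\le ca/\delta$. Let $S_a$ be the set of machines that then have floating edges. The value of $g_a$ has not changed so far, its terms are nonnegative, and the variables of the machines outside $S_a$ are final. □

**Remark 2.4** When machine $i$ is released, we may replace $g_{a,i}$ by another nonnegative affine function. If each replacement raises the current value by at most $\zeta$, the same proof gives part 3 for the new functions, with $g_a(x)+m\zeta$ on the right. The running time stays polynomial if the new coefficients have length polynomial in the input.

## 3 Weighted Completion Time and Makespan

### 3.1 The bicriteria guarantee

**Theorem 3.1** *Suppose that some schedule has makespan at most $T$. Given $T$, one can find in deterministic polynomial time a schedule $X$ of makespan at most $2T$ such that*

$$W(X)\le W(X^*)+P(X^*)\le2W(X^*)$$

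*for every schedule $X^*$ of makespan at most $T$.*

**Proof:** Take $h=1$, $\delta=0$ and no budgets. Minimize $F$ over the fractional assignments with $\ell_i(x)\le T$ for all $i$, and with $x_{ij}=0$ whenever $p_{ij}>T$. A convex quadratic function can be minimized exactly under linear constraints in polynomial time [7]. Every $X^*$ as in the statement is feasible. Round the minimizer, and apply Theorem 2.3 and (2). □

### 3.2 The earlier analysis

The algorithm SchedRound of [8] moves along an arbitrary direction that preserves the loads of the protected machines. It goes to one of the two endpoints at random, keeping expectations unchanged. Lemma 3.1 of [8] asserts that

$$\Phi_i(x)=\sum_{k\text{ precedes }j}w_j\,p_{ik}\,x_{ij}x_{ik}$$

does not increase in expectation. Its proof discards jobs of weight zero and then treats the load of the remaining jobs as constant. Only the load of all jobs together is constant.

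**The lemma fails even when the direction is forced.** Take three jobs of weights $(8,8,1)$. Their processing times are $(1,1,2)$ on machine 1 and $(1,3,4)$ on machine 2. Let every $x_{ij}$ equal $1/2$.

Up to scaling, the only direction preserving both loads is $(1,1,-1)$ on machine 1 and its negative on machine 2. So machine 1 receives either jobs 1 and 2, or job 3, each with probability $1/2$. We have

$$\Phi_1=8x_{11}x_{12}+x_{13}(x_{11}+x_{12}).$$

This equals $5/2$ before the step and has expectation $4$ after it.

**The factor $3/2$ can fail as well.** Take two identical machines, four jobs of length $1$ and weight $10$, and one job of length $4$ and weight $1$. Splitting the short jobs evenly gives weighted completion time $66$ and makespan $6$.

For $T=6$, symmetry and convexity show that $x\equiv1/2$ is optimal for the relaxation in [8]. SchedRound may choose the direction $(1,1,1,1,-1)$ on machine 1. Both endpoints then put all four short jobs on one machine, at total cost $104>\frac32\cdot66$.

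These examples concern that algorithm and its analysis. They do not rule out a different $(3/2,2)$-approximation.

## 4 Multi-criteria Optimization for Weighted Completion Time and All Norms

Write $\mathrm{Top}_t(y)$ for the sum of the $t$ largest entries of $y\ge0$, and $u_+=\max\{u,0\}$. We use two standard facts. The first is

$$\mathrm{Top}_t(y)\le t\theta+\sum_i(y_i-\theta)_+\qquad\text{for every }\theta. \tag{6}$$

The second is *majorization* [4]: if $\mathrm{Top}_t(y)\le\lambda\,\mathrm{Top}_t(y')$ for all $t$, then $f(y)\le\lambda f(y')$ for every monotone symmetric norm $f$.

Fix $h$ and $\epsilon$. Choose a rational $\gamma\in(0,1]$ with $(h+1)(1+\gamma)^7\le h+1+\epsilon$, and put

$$q_0=\lceil1/\gamma\rceil,\qquad K=\big\lceil c\,(q_0+1)\,3^{q_0}/\gamma^3\big\rceil .$$

By adding machines on which every job is forbidden, we may assume that $m>K$.

### 4.1 The formulation

A *profile* consists of:

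- numbers $b_1\ge\dots\ge b_m>0$ with $b_1\ge1$;
- a set $H=\{i_1,\dots,i_K\}$ of distinct machines;
- sets $\Lambda_1,\dots,\Lambda_K$, each of at most $1/\gamma$ jobs.

Put $B_t=b_1+\dots+b_t$. A schedule *fits* the profile if the following hold. For each $k\le K$, machine $i_k$ has load at most $b_k$, and $\Lambda_k$ is the set of its jobs that are longer than $\gamma b_k$. The remaining loads, in non-increasing order, are at most $b_{K+1},\dots,b_m$ respectively.

**Lemma 4.1** *For fixed $\gamma$ and $K$, one can list in polynomial time a family of profiles such that every schedule $X^*$ fits one of them with $B_t\le(1+\gamma)^3\,\mathrm{Top}_t(\ell(X^*))$ for all $t$.*

**Proof:** Let $y_1\ge\dots\ge y_m$ be the loads of $X^*$. For each $k$, let $k'$ be the largest number of the form $\lceil(1+\gamma)^e\rceil$, with integer $e\ge0$, that is at most $k$. Then $k'\ge\lceil k/(1+\gamma)\rceil$, so

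$$\sum_{k\le t}y_{k'}\le\int_0^ty_{\lceil u/(1+\gamma)\rceil}\,du\le(1+\gamma)\,\mathrm{Top}_t(y).$$

Let $b_k$ be $\max\{y_{k'},\gamma y_1/m\}$, rounded up to an integer power of $1+\gamma$. Then $b_k\ge y_k$ and $B_t\le(1+\gamma)(1+2\gamma)\,\mathrm{Top}_t(y)$. Take $i_1,\dots,i_K$ to be the most loaded machines, in order. Each $i_k$ has at most $1/\gamma$ jobs longer than $\gamma b_k$.

There are polynomially many choices for $b_1$. Given $b_1$, the vector $b$ is determined by a non-increasing sequence of $O(\gamma^{-1}\log m)$ terms, drawn from $O(\gamma^{-1}\log(2m/\gamma))$ values. There are polynomially many such sequences, and polynomially many choices for the $i_k$ and $\Lambda_k$. □

Fix a profile and let $\beta=b_{K+1}$. Define caps by $\bar b_{i_k}=b_k$, and $\bar b_i=\beta$ for $i\notin H$. For $t\ge K$, put

$$E_t=\sum_{k>K}(b_k-b_t)_+=B_t-B_K-(t-K)b_t .$$

The program **(CP)** minimizes $F(x)$ over fractional assignments subject to:

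- **(C1)** $\ell_i(x)\le\bar b_i$ for all $i$, and $x_{ij}=0$ if $p_{ij}>\bar b_i$.
- **(C2)** If $p_{i_kj}>\gamma b_k$, then $x_{i_kj}=1$ for $j\in\Lambda_k$, and $x_{i_kj}=0$ otherwise.
- **(C3)** $\sum_{i\notin H}(\ell_i(x)-b_t)_+\le E_t$ for all $t\ge K$.
- **(C4)** $\sum_{i\notin H}\sum_jx_{ij}(p_{ij}-b_t)_+\le E_t$ for all $t\ge K$.
- **(C5)** $\sum_{i\notin H}\sum_jx_{ij}p_{ij}^q\le\sum_{k>K}b_k^q$ for $q=1,\dots,q_0$.

With auxiliary variables for (C3), all constraints are linear. So (CP) is solvable in polynomial time [7]. Every schedule that fits the profile is feasible. For (C4) and (C5), this follows from the superadditivity of $u\mapsto(u-b_t)_+$ and $u\mapsto u^q$ on $u\ge0$.

Suppose that $0\le y_i\le\bar b_i$ for all $i$. Then $\mathrm{Top}_t(y)\le B_t$ for $t\le K$. For $t\ge K$, inequality (6) with $\theta=b_t$ gives

$$\mathrm{Top}_t(y)\le B_t-E_t+\sum_{i\notin H}(y_i-b_t)_+ . \tag{7}$$

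### 4.2 The rounding

We need one inequality, which is proved in the Appendix.

**Lemma 4.2** *For every integer $q\ge2$, all $L,v\ge0$ and all $y>0$,*

$$y(L+v)^q+(L-yv)_+^q\le2^{q-2}(1+y)(L^q+yv^q).$$

**Theorem 4.3** *Fix $\epsilon>0$ and an integer $h\ge1$. One can compute in deterministic polynomial time a list of schedules such that, for every schedule $X^*$, some $X$ in the list satisfies all of the following.*

1. *$W(X)\le2W(X^*)$ if $h=1$, and $W(X)\le\big(\frac32+\frac1{2(h-1)}\big)W(X^*)$ if $h\ge2$.*
2. *$f(\ell(X))\le(h+1+\epsilon)\,f(\ell(X^*))$ for every monotone symmetric norm $f$.*
3. *If $h=1$, then $\|\ell(X)\|_q\le(2^{1-1/q}+\epsilon)\,\|\ell(X^*)\|_q$ for every integer $q\ge1$.*

The list does not depend on any targets. Given targets for $W$ and for finitely many norms that we can evaluate, we scan the list. If some schedule meets all the targets, we find one that meets them within the stated factors.

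**Proof:** For each listed profile whose program is feasible, we round an optimal solution $x$ of (CP) by SafeRound, with $\delta=\gamma$ and the budgets below. Given $X^*$, consider the profile supplied by Lemma 4.1, and write $L_i=\ell_i(x)$. All budgets have $g_{a,i}=0$ for $i\in H$.

*Budgets $1,\dots,q_0$.* These are zero if $h\ge2$. If $h=1$, put $\eta=1+\gamma$ and, for $i\notin H$,

$$g_{1,i}(y)=\ell_i(y),\qquad g_{q,i}(y)=2^{q-2}\Big(L_i^q+\eta^q\sum_jy_{ij}p_{ij}^q\Big)\quad(2\le q\le q_0).$$

The terms with $q\ge2$ will be replaced at release time, as described under Guarantee 3.

*The remaining budgets.* For $e=1,2,\dots$, let $t_e$ be the largest $t\le m$ with $B_t\le(1+\gamma)^eB_K$. Stop once $t_e=m$, which takes $O(\gamma^{-1}\log m)$ steps. For $i\notin H$, put

$$g_{q_0+e,\,i}(y)=\sum_jy_{ij}(p_{ij}-b_{t_e})_+ .$$

**Guarantee 1.** Since $X^*$ is feasible for (CP), we have $W(X)\le F(x)\le F(X^*)$. Now use (2).

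**Guarantee 2.** By (C1), (C3) and (7), we have $\mathrm{Top}_t(L)\le B_t$ for all $t$. It remains to bound the vector $z$ of Theorem 2.3. By (C1), $z_i\le\bar b_i$, so $\mathrm{Top}_t(z)\le B_t$ for $t\le K$.

Let $a=q_0+e$. For $i\notin H$, the quantity $(z_i-b_{t_e})_+$ is at most $g_{a,i}(X)$, and is also at most $\beta$. Hence Theorem 2.3(3), (C4) and (7) give

$$\mathrm{Top}_{t_e}(z)\le B_{t_e}+|S_a|\,\beta .$$

We have $|S_a|\le ca/\gamma$, $\beta\le B_K/K$ and $a\le(q_0+1)e\le(q_0+1)(1+\gamma)^e/\gamma$. By the choice of $K$, it follows that $|S_a|\beta\le\gamma(1+\gamma)^eB_K$. Thus

$$\mathrm{Top}_{t_e}(z)\le(1+\gamma)^{e+1}B_K .$$

For $t>K$, take the least $e$ with $t\le t_e$. Then $B_t\ge(1+\gamma)^{e-1}B_K$, so $\mathrm{Top}_t(z)\le(1+\gamma)^2B_t$. By Theorem 2.3(2), for every $t$,

$$\mathrm{Top}_t(\ell(X))\le\big(1+(h+\gamma)(1+\gamma)^2\big)B_t\le(h+1)(1+\gamma)^6\,\mathrm{Top}_t(\ell(X^*)). \tag{8}$$

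Majorization gives the claim.

**Guarantee 3.** Let $h=1$. We prove the factor $2^{1-1/q}(1+\gamma)^7$, which is at most $2^{1-1/q}+\epsilon$. For $q>q_0$, it follows from (8), since $2^{1/q}\le2^\gamma\le1+\gamma$. So let $q\le q_0$.

We first describe the replacement for $q\ge2$. Suppose machine $i\notin H$ is released at the point $x'$. Let $I$ be its set of floating jobs, and put $u_j=1-x'_{ij}$. Then $|I|\le2$ and $\sum_{j\in I}u_j\le\eta$. The final load is a convex combination:

$$\ell_i(X)=\Big(1-\sum_{j\in I}\frac{u_j}\eta\Big)L_i+\sum_{j\in I}\frac{u_j}\eta\Big(L_i+\frac{\eta\,(X_{ij}-x'_{ij})\,p_{ij}}{u_j}\Big).$$

Since $u\mapsto u_+^q$ is convex, we get $\ell_i(X)^q\le\hat g(X)$, where $\hat g$ is the affine function

$$\hat g(y)=\Big(1-\sum_{j\in I}\frac{u_j}\eta\Big)L_i^q+\sum_{j\in I}\frac{u_j}\eta\left[y_{ij}\,(L_i+\eta p_{ij})^q+(1-y_{ij})\Big(L_i-\frac{\eta x'_{ij}p_{ij}}{u_j}\Big)_+^q\right].$$

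Apply Lemma 4.2 with $L=L_i$, $v=\eta p_{ij}$ and the ratio $x'_{ij}/u_j$ as its parameter $y$. At the point $x'$, it bounds the $j$th bracket by

$$2^{q-2}\big(L_i^q+x'_{ij}\eta^qp_{ij}^q/u_j\big).$$

Summing gives $\hat g(x')\le g_{q,i}(x')$.

Now round up, to multiples of $\gamma/(3m)$, the constant term of $\hat g$ and the coefficients of each $y_{ij}$ and $1-y_{ij}$. Use the result in place of $g_{q,i}$. Remark 2.4 applies with $\zeta=\gamma/m$. Therefore

$$\sum_{i\notin H\cup S_q}\ell_i(X)^q\le g_q(x)+\gamma . \tag{9}$$

For $q=1$, inequality (9) is immediate from Theorem 2.3(3).

By (6) and (C3), the $t-K$ largest of the $L_i$ with $i\notin H$ sum to at most $b_{K+1}+\dots+b_t$. Majorization thus gives $\sum_{i\notin H}L_i^q\le\sum_{k>K}b_k^q$. Together with (C5), this yields

$$g_q(x)\le2^{q-1}\eta^q\sum_{k>K}b_k^q\qquad(1\le q\le q_0).$$

Two kinds of machines are missing from (9). A machine in $S_q\setminus H$ has load at most $3\beta$, so these machines contribute at most

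$$(cq_0/\gamma)(3\beta)^q\le\gamma K\beta^q\le\gamma\|b\|_q^q .$$

For the machine $i_k\in H$, constraint (C2) gives $z_{i_k}\le\gamma b_k$, so its load is at most $(1+2\gamma)b_k$.

Adding the three contributions and using $\|b\|_q\ge1$, we obtain

$$\|\ell(X)\|_q^q\le\big(2^{q-1}(1+2\gamma)^q+2\gamma\big)\|b\|_q^q\le2^{q-1}(1+\gamma)^{4q}\,\|b\|_q^q .$$

Finally, $\|b\|_q\le(1+\gamma)^3\|\ell(X^*)\|_q$ by Lemma 4.1 and majorization. □

## 5 Conclusions

Preserving loads on short runs of Smith's order lets one schedule approximate the weighted completion time within $2$ and every monotone symmetric load norm within $2+\epsilon$. The main question we leave open is the best completion-time factor that is compatible with makespan factor $2$. We prove that $2$ is attainable. We approach $3/2$ only at the price of a larger load factor, and we do not know whether the pair $(3/2,2)$ can be achieved in polynomial time.

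## References

[1] Bansal, N. On a generalization of iterated and randomized rounding. In *Proc. STOC* (2019). arXiv:1811.01597.

[2] Bansal, N., Srinivasan, A., and Svensson, O. Lift-and-round to improve weighted completion time on unrelated machines. In *Proc. STOC* (2016).

[3] Chakrabarty, D., and Swamy, C. Simpler and better algorithms for minimum-norm load balancing. In *Proc. ESA* (2019).

[4] Goel, A., and Meyerson, A. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica 44* (2006), 301–323.

[5] Ibrahimpur, S., and Swamy, C. Minimum-norm load balancing is (almost) as easy as minimizing makespan. In *Proc. ICALP* (2021), 81:1–81:20.

[6] Im, S., and Li, S. Improved approximations for unrelated machine scheduling. In *Proc. SODA* (2023).

[7] Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics 20* (1980), 223–228.

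[8] Kumar, V. S. A., Marathe, M. V., Parthasarathy, S., and Srinivasan, A. A unified approach to scheduling on unrelated parallel machines. *Journal of the ACM 56* (2009).

[9] Lau, L. C., Ravi, R., and Singh, M. *Iterative Methods in Combinatorial Optimization.* Cambridge University Press, 2011.

[10] Lenstra, J. K., Shmoys, D. B., and Tardos, É. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming 46* (1990), 259–271.

[11] Li, S. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. In *Proc. SODA* (2025).

[12] Makarychev, K., and Sviridenko, M. Optimization problems with diseconomies of scale via decoupling. arXiv:1404.3248 (2014).

[13] Smith, W. E. Various optimizers for single-stage production. *Naval Research Logistics Quarterly 3* (1956), 59–66.

[14] Skutella, M. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM 48* (2001), 206–242.

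[15] Stein, C., and Wein, J. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters 21* (1997), 115–122.

[16] Tong, W., and Xu, Y. Cross-shift analysis for unrelated-machine weighted completion time: a $(1.3168+\varepsilon)$-approximation. arXiv:2608.15496 (2026).

## Appendix

### A Proofs and Auxiliary Results

**Proof: (For Lemma 4.2)** For complex $L$ and $v$ we have the identity

$$y|L+v|^2+|L-yv|^2=(1+y)(|L|^2+y|v|^2). \tag{10}$$

This settles $q=2$, so let $q\ge3$.

**Case 1: $y\le1$.** Consider the linear map $(L,v)\mapsto(L+v,\,L-yv)$. Give the two input coordinates masses $1$ and $y$. Give the two output coordinates masses $y/(1+y)$ and $1/(1+y)$. By (10), the map has norm $1$ from $L_2$ to $L_2$. Its norm from $L_\infty$ to $L_\infty$ is at most $2$.

The Riesz–Thorin theorem bounds the $L_q$ norm of a linear map by its $L_2$ norm to the power $2/q$, times its $L_\infty$ norm to the power $1-2/q$. Here the bound is $2^{1-2/q}$. Taking $q$th powers gives the lemma.

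**Case 2: $y>1$ and $yv\ge L$.** The second term on the left vanishes. By Hölder's inequality and then convexity,

$$y(L+v)^q\le\big(1+y^{1/(q-1)}\big)^{q-1}(L^q+yv^q)\le2^{q-2}(1+y)(L^q+yv^q).$$

**Case 3: $y>1$ and $yv<L$.** Scale so that $L=1$. Then $v<1$ and $\xi=yv^2<1$. By (10), the left side is at most $(1+v)^{q-2}(1+y)(1+\xi)$. By Jensen's inequality,

$$\frac{1+yv^q}{1+\xi}=\frac{1+\xi v^{q-2}}{1+\xi}\ge\Big(\frac{1+\xi v}{1+\xi}\Big)^{q-2}\ge\Big(\frac{1+v}2\Big)^{q-2},$$

where the last step uses $\xi,v\le1$. Combining the two bounds completes the proof. □
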